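# How Many Groups Does a Group-Specific Recommender System Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-specific recommender systems let users, or items, with similar numbers of ratings share a latent factor. Merging different counts appears to create a bias that disappears only when every count has its own group. We show that it disappears much earlier. Suppose that the entries of the rating matrix are independent and bounded, that each is observed with probability at most 1/2, and that $W$ entries are observed on average. The missingness may be nonignorable. A simple splitting rule then forms $O(W^{1/3}\log^2W)$ groups on average. With suitable data-dependent effects, these groups reproduce the expected total loss of any fixed rule based on the exact counts to within $1/W$, for every loss with values in $[0,1]$. In contrast, there is a distribution for which every model with at most $cW^{1/3}$ user groups and no individual user effects loses a constant per rating. We deduce that the minimax regret in leave-one-out squared error, against the best fixed rank-$K$ function of the counts, is $KW^{-2/3}$ up to logarithmic factors for $K\le W^{1/3}$. The predictor attaining this rate is not computationally efficient.

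**Key words:** Cold-start problem; Compound decision; Coupling; Group-specific latent factors; Minimax regret; Nonignorable missingness.

## 1 Introduction

Recommender systems predict how a user will rate an item from a matrix in which most entries are missing. The pattern of missing entries is itself informative (Marlin and Zemel, 2009). Its simplest summaries are the numbers of ratings given by each user and received by each item. For example, the average rating of a movie is associated with how often it is rated (Vernade and Cappé, 2015).

Bi, Qu, Wang and Shen (2017) use this information by clustering users and items according to their numbers of ratings and giving each group a latent factor. The group factors supply predictions for subjects with few or no ratings. Their theory takes the groups as given. It yields a squared Hellinger error of order $(n+m)K/|\Omega|$, up to a logarithm, for $n$ users, $m$ items, rank $K$ and $|\Omega|$ ratings. It also bounds the number of groups from below when group effects of a detectable size are assumed.

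Later work treats tensors (Bi, Qu and Shen, 2018), known overlapping groups (Golubovic et al., 2026), and joint low-rank models for ratings and missingness (Chen et al., 2026). The error bounds in the last two papers also grow with the dimensions of the matrix. To our knowledge, it has not been asked how finely the counts must be divided when no true groups are assumed to exist.

Two other lines of work are close. Graphon estimators that sort vertices by degree are consistent when the degree identifies the latent position (Chan and Airoldi, 2014; Borgs et al., 2021). The number of blocks in a network histogram is chosen by balancing bias and variance under a smoothness condition (Olhede and Wolfe, 2014).

Compound decision theory avoids such conditions by competing with the best fixed function of each observation (Robbins, 1951). For estimating a distribution from $W$ samples, Orlitsky and Suresh (2015) placed the competitive regret between $W^{-2/3}$ and $W^{-1/2}$, up to logarithms. Han et al. (2025) attained the exponent $2/3$ by nonparametric maximum likelihood. In that problem the counts are independent Poisson variables and the targets are their means. In ours, the targets are arbitrary ratings, and each rating is attached to two dependent counts.

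In this article we determine the required number of groups up to a logarithmic factor. We assume independent, bounded entries that are observed with probability at most 1/2, and we write $W$ for a bound on the expected number of ratings. There are three main results.

First, a rule that sees only the counts forms about $W^{1/3}\log^2W$ groups or fewer, and these groups have essentially no approximation error relative to any fixed rule based on the exact counts. The reason is a coupling. Each group can be assigned one random representative count so that, for each rating, the representatives of its user and item have almost the same joint law as the true counts.

Second, in the worst case, $cW^{1/3}$ user groups lose a constant per rating when there are no individual user effects. This holds even if the groups are chosen after seeing the ratings. The worst-case approximation error therefore falls from a constant to any prescribed negative power of $W$ while the number of groups grows by a factor of order $\log^2W$.

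Third, the minimax regret against rank-$K$ functions of the counts is $KW^{-2/3}$ up to logarithms, for $K\le W^{1/3}$, whatever the values of $n$ and $m$. Giving a group to each of the up to $\sqrt{2|\Omega|}$ distinct counts would lead, by the same analysis, only to $KW^{-1/2}$.

Section 2 describes the model, and Section 3 gives the grouping rule and the predictors. Section 4 states the theoretical results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Background and Model Framework

### 2.1 Background

Let $r_{ui}$ be the rating of item $i$ by user $u$, let $z_{ui}$ indicate that it is observed, and let $\Omega=\{(u,i):z_{ui}=1\}$. The group-specific model of Bi et al. (2017) is

$$\theta_{ui}=(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}).\tag{1}$$

Here $\mathbf p_u,\mathbf q_i\in\mathbb R^K$ are individual effects, $v_u\in\{1,\dots,N\}$ and $j_i\in\{1,\dots,M\}$ are group labels, and $\mathbf s_{v_u},\mathbf t_{j_i}\in\mathbb R^K$ are group effects. We study labels formed from the counts

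$$A_u=\sum_i z_{ui},\qquad B_i=\sum_u z_{ui}.$$

### 2.2 Model Framework

**Assumption 1.** The pairs $(z_{ui},r_{ui})$ are independent over $(u,i)$, and $r_{ui}\in[-1,1]$. The probabilities $\pi_{ui}=\Pr(z_{ui}=1)$ satisfy $\pi_{ui}\le1/2$ and $\sum_{u,i}\pi_{ui}\le W$ for a known $W\ge3$.

The $\pi_{ui}$ are unknown and may be zero, and $z_{ui}$ may depend on $r_{ui}$. No low-rank or smoothness condition is imposed. Latent traits of users and items are regarded as fixed.

A *predictor* $\hat\theta_{ui}$ may use $\Omega$ and every observed rating except $r_{ui}$. Its risk is

$$R(\hat\theta)=\frac1W\,E\sum_{(u,i)\in\Omega}(r_{ui}-\hat\theta_{ui})^2 .$$

When $W=E|\Omega|$, this is the mean squared error per held-out rating. The position being predicted is included in the counts. Thus a new user has $A_u=1$ and is pooled with users who have rated once, as in the shift of Good (1953).

Our benchmark is model (1) with no coarsening at all. Let $[\,\cdot\,]$ denote truncation to $[-1,1]$. The class $\mathcal S(K,J)$ consists of the *count rules*

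$$\theta_{ui}=\big[\{\mathbf p_u+\mathbf s(A_u)\}'\{\mathbf q_i+\mathbf t(B_i)\}\big].\tag{2}$$

Here $\mathbf s$ and $\mathbf t$ are arbitrary functions into $\mathbb R^K$, and at most $J$ of the vectors $\mathbf p_u,\mathbf q_i$ are nonzero. These functions and vectors are nonrandom, but they may depend on the true distribution. The class contains every grouping by fixed cut points, with any number of groups.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3 The General Method

### 3.1 Grouping Algorithm

The rule has one parameter $\tau\ge1$.

**Algorithm 1.**

1. *(Initialization)* Start with the intervals $\{2^k,\dots,2^{k+1}-1\}$, $k=0,1,\dots$.
2. *(Splitting)* For an interval $g=\{a,\dots,a+w-1\}$, let $n_g$ be the number of users with $A_u\in g$. If $w\ge2$ and $\tau n_gw^2>a$, replace $g$ by its two halves.
3. *(Stopping)* Repeat Step 2 until no interval is split. Each interval with $n_g>0$ defines a user group.
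4. Form the item groups in the same way from the $B_i$.

Since $a$ is the order of the variance of a count near $a$, the rule keeps the total squared spread of counts in a group below a fraction of the variance of a single count.

**Lemma 1.** *For every nonempty $\Omega$, Algorithm 1 gives*

$$\max(N,M)\le5(\tau|\Omega|)^{1/3}\{\log_2(2|\Omega|)\}^{2/3}.$$

### 3.2 Prediction

We use two predictors on these groups. The *cell mean* $\bar\theta_{ui}$ averages the other ratings that have the same user group and item group as $(u,i)$. It is zero if there are none.

The *aggregate* $\hat\theta$ is the exponentially weighted average forecaster (Cesa-Bianchi and Lugosi, 2006) applied to model (1). Take all vectors $(\theta_{ui})_{(u,i)\in\Omega}$ of the form (1) with at most $J$ nonzero individual effects. Truncate their entries to $[-1,1]$ and round them down to multiples of $1/|\Omega|$. Call the resulting finite set $\mathcal F(K,J)$.

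On the disjoint union of these sets over $K\ge1$ and $J\ge0$, give $f\in\mathcal F(K,J)$ the prior mass $\omega(f)=2^{-K-J-1}/|\mathcal F(K,J)|$. Order $\Omega$ lexicographically. Then $\hat\theta_{ui}$ is the average of $f_{ui}$ with weights proportional to

$$\omega(f)\exp\Big\{-\frac18\sum_{x\in\Omega,\ x<(u,i)}(r_x-f_x)^2\Big\}.$$

## 4 Theory

We first explain informally why so few groups suffice. Fix an interval $g$ of $w$ counts near $a$. Let $I_v$ indicate that user $v$ falls in $g$, and let $Q_v$ be the law of $A_v$ given $I_v=1$. Consider drawing one representative for the whole group from

$$\kappa(d)=\frac1w+\sum_v\frac{I_v-EI_v}{1-EI_v}\Big\{Q_v(d)-\frac1w\Big\},\qquad d\in g.$$

Given $I_u=1$, the mean of $\kappa$ is exactly $Q_u$. So the same representative has the correct law for every member, although these laws differ. Each summand has size about $w/\sqrt a$ relative to $1/w$. Hence $\kappa$ should be nonnegative when $n_gw^2/a$ is small, which is the stopping rule of Algorithm 1.

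Two obstacles remain. The law of $A_u$ given $z_{ui}=1$ depends on $i$, and the user and item representatives are built from the same entries. Lemma 3 removes both, using the following estimate.

**Lemma 2.** *Let $S$ be a sum of independent Bernoulli variables with success probabilities at most $1/2$, and let $\mu=ES$. Put $\rho(y)=\log\{\Pr(S=y+1)/\Pr(S=y)\}$. For integers $x,y$ within $\mu/6-2$ of $\mu$,*

$$|\rho(y)|\le\frac{6(|y-\mu|+2)}\mu,\qquad|\rho(x)-\rho(y)|\le\frac{6(|x-y|+3)}\mu .$$

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\ell\ge1$, $w\ge2$ and $a$ be integers with $\ell^3w^2\le c_1a$. Put $g=\{a,\dots,a+w-1\}$ and $h=w\sqrt{\ell/a}$. Let $A=\sum_jz_j$ be a sum of independent Bernoulli variables with means $\pi_j\le1/2$, and suppose that $|EA-a|\le4\sqrt{\ell a}$. Then there are functions $H(d)$, $d\in g$, of $(z_j)$ such that:*

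*(a) $\sum_dH(d)=0$, $|H(d)|\le C_1$, and $\Pr\{H(d)\ne0\}\le6\ell\Pr(A\in g)$;*

*(b) $E[1\{A\in g\}\{1/w+H(d)\}\mid z_i=1]=\Pr(A=d\mid z_i=1)$ whenever $\pi_i>0$;*

*(c) $|E\{H(d)\mid z_i,z_j\}|\le C_1e^{-\ell}$ for all $i$ and $j$, possibly equal;*

*(d) $\Pr\{w|H(d)|>C_1h\}\le4e^{-\ell}$.*

Our main result is the following coupling.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that the following holds. Suppose Assumption 1 holds, and run Algorithm 1 with $\tau\ge C_0\log^4W$. From $\Omega$, the $\pi_{ui}$ and independent randomization, one can generate positive integers $\tilde A_u$ and $\tilde B_i$ for the users and items appearing in $\Omega$. They are constant within groups, $\tilde A_u=1$ if and only if $A_u=1$, and*

$$\sum_{u,i}\sum_{d,e}\Big|\Pr(z_{ui}=1,\tilde A_u=d,\tilde B_i=e)-\Pr(z_{ui}=1,A_u=d,B_i=e)\Big|\le\frac1W.\tag{3}$$

The error in (3) is summed over all ratings. Since $W$ is only an upper bound, the error can be reduced to $W^{-b}$, for any $b\ge1$, by multiplying $\tau$ by $b^4$. The representatives depend on the unknown $\pi_{ui}$, but they are used only in the analysis.

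**Corollary 1.** *Under the conditions of Theorem 1, let $\phi(r,\theta)$ be any measurable loss with values in $[0,1]$, and let $\theta$ be any count rule (2). There are random group effects for which model (1), with the groups of Algorithm 1 and the same rank and individual effects, gives values $\tilde\theta_{ui}$ satisfying*

$$\Big|E\sum_\Omega\phi(r_{ui},[\tilde\theta_{ui}])-E\sum_\Omega\phi(r_{ui},\theta_{ui})\Big|\le\frac1W .$$

With $\tau=C_0\log^4W$, Lemma 1 bounds the expected number of groups by $CW^{1/3}\log^2W$. The next theorem shows that the exponent cannot be lowered by any method of grouping.

**Theorem 2.** *For all sufficiently large $W$, there are a distribution satisfying Assumption 1 and a rule $\theta\in\mathcal S(K,0)$, with $K\le6\log W$, such that*

$$\frac1W\,E\min\sum_\Omega\{r_{ui}-f(v_u,i)\}^2\ge R(\theta)+c .$$

*The minimum is over all assignments of the users to at most $cW^{1/3}$ groups and all real functions $f$.*

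We now turn from approximation to prediction.

**Theorem 3.** *Suppose Assumption 1 holds and $\tau=C_0\log^4W$. For all $K\ge1$ and $J\ge0$, the aggregate satisfies*

$$R(\hat\theta)\le\inf_{\theta\in\mathcal S(K,J)}R(\theta)+CK\Big(\frac{\log^3W}{W^{2/3}}+\frac{J\log W}W\Big).$$

**Theorem 4.** *Let $W$ be sufficiently large, $1\le K\le W^{1/3}$ and $0\le J\le W/K$. For every predictor $\check\theta$, there are $n$, $m$ and a distribution satisfying Assumption 1 such that*

$$R(\check\theta)\ge\inf_{\theta\in\mathcal S(K,J)}R(\theta)+cK\Big(\frac1{W^{2/3}}+\frac JW\Big).$$

Thus, in the worst case, unrestricted group effects cost about as much to learn as $W^{1/3}$ individual effects. For $J=n+m$, the last term in Theorem 3 has the familiar order $(n+m)K/W$, up to a logarithm. For small $J$, the bound remains informative even if most users have a single rating.

The cell means require no optimization and have the following guarantee.

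**Corollary 2.** *Under the conditions of Theorem 3, let $\theta_{ui}=f(A_u,B_i)$ for any fixed function $f$ with values in $[-1,1]$. Then*

$$R(\bar\theta)\le R(\theta)+CW^{-1/3}\log^4W .$$

*If the sums defining both risks are restricted to the cold-start ratings, those with $A_u=1$, then the last term can be replaced by $CW^{-2/3}\log^2W$.*

Theorem 4 with $K=\lfloor W^{1/3}\rfloor$ and $J=0$ shows that the first bound is optimal up to its logarithmic factor.

## 5 Discussion

Under Assumption 1, the choice of the number of count-based groups is governed by a threshold near $W^{1/3}$. Beyond the groups of Algorithm 1, further splitting is not needed to match any fixed count rule. The counts are noisy, and the random membership of a group carries enough information to replace their exact values.

Some restriction such as $\pi_{ui}\le1/2$ is necessary. If the design is deterministic and the users have counts $1,2,\dots,k$, then (3) requires $k$ groups, and $k$ can be of order $\sqrt W$. It also matters that the benchmark is fixed before the data are drawn. The risk concerns ratings that users actually give, and we make no claim about entries that are never observed.

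Several questions remain. The upper and lower bounds differ by logarithmic factors. The constant $C_0$ is large, so $\tau$ would have to be tuned in practice, and we have not studied this numerically. The aggregate is not computationally efficient, and we do not show that alternating least squares attains its rate.

## Appendix

### Proof of Lemma 1

Let $n_k$ be the number of users in the $k$th initial interval, and put $x_k=\tau2^kn_k$. Then $\sum_kx_k\le\tau|\Omega|$.

After $t$ halvings, a subinterval has $w=2^{k-t}$ and $a\ge2^k$. It is split only if it contains more than $4^t/(\tau2^k)$ users. Hence the number of splits inside the $k$th initial interval is at most

$$\sum_{t\ge0}\min(2^t,x_k4^{-t})\le4x_k^{1/3}.$$

If $n_k\ge1$, this interval therefore yields at most $5x_k^{1/3}$ groups. At most $\log_2(2|\Omega|)$ of the $n_k$ are nonzero, and Hölder's inequality gives the result. The argument for items is the same. ∎

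### Proof of Lemma 2

A sum of independent Bernoulli variables is unimodal, and its modes lie within distance one of its mean (Darroch, 1964). The tilted law proportional to $e^{ty}\Pr(S=y)$ is again such a sum. If $\pi_j$ are the original probabilities, its mean $\mu(t)$ satisfies

$$\mu'(t)=\sum_j\frac{\pi_j(1-\pi_j)e^t}{(1-\pi_j+\pi_je^t)^2}\ge\frac{e^{-|t|}\mu}2\ge\frac\mu6,\qquad|t|\le1 .$$

So the inverse function $t(\cdot)$ is defined on $[5\mu/6,7\mu/6]$, vanishes at $\mu$, and is $(6/\mu)$-Lipschitz.

At the tilt $t(y+2)$ the modes are at least $y+1$. At the tilt $t(y-1)$ they are at most $y$. Therefore

$$-t(y+2)\le\rho(y)\le-t(y-1),$$

and both bounds follow. ∎

### Proof of Lemma 3

We take $c_1$ sufficiently small. The constants $C$ below do not depend on it. Put $S_j=A-z_j$ and $g^+=\bigcup_{|k|\le\ell}(g+kw)$. Let $f$ and $f_j$ be the mass functions of $A$ and $S_j$.

The hypotheses give $\ell h\le\sqrt{c_1}$ and $\ell w\le\sqrt a$. Hence the means of $A$ and of each $S_j$ lie in $[a/2,2a]$, and they are within $C\sqrt{\ell a}$ of every integer at distance at most one from $g^+$. At such integers, Lemma 2 gives for each of these sums

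$$|\rho(y)|\le Ch/w,\qquad|\rho(x)-\rho(y)|\le C(|x-y|+1)/a.\tag{A.1}$$

In particular, $f$ varies over $g^+$ by a factor of at most $e^{C\ell h}\le2$. So

$$\Pr(A\in g^+)\le6\ell\Pr(A\in g).\tag{A.2}$$

*Coefficients.* For $d\in g$, let $Q_j(d)=f_j(d-1)/\Pr(S_j+1\in g)$. By (A.1), $|wQ_j(d)-1|\le Ch$. Writing $\rho_j$ for the function $\rho$ of $S_j$, we have

$$f_j(d-1)=\frac{f(d)}{\pi_j+(1-\pi_j)e^{\rho_j(d-1)}} .$$

By (A.1), the logarithm of the denominator varies by at most $Cw/a$ over $d\in g$. Thus $Q_j(d)=\Pr(A=d\mid A\in g)\{1+O(w/a)\}$, and $|Q_j(d)-Q_k(d)|\le C/a$ for all $j,k$.

Let $g^\circ=\{a,\dots,a+w-2\}$ and $\gamma_j=\Pr(S_j+1\in g)/\Pr(S_j\in g^\circ)$. Then $1\le\gamma_j\le1+f_j(a-1)/f_j(a)\le3$. Define

$$Q(d)=\frac{\sum_j\pi_j\gamma_jQ_j(d)}{\sum_j\pi_j\gamma_j},\qquad\eta_j(d)=\frac{\gamma_j\{Q_j(d)-Q(d)\}}{1-\pi_j}.$$

These satisfy

$$|wQ(d)-1|\le Ch,\quad|\eta_j(d)|\le\frac Ca,\quad\sum_d\eta_j(d)=0,\quad\sum_j\pi_j(1-\pi_j)\eta_j(d)=0.\tag{A.3}$$

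*Construction.* Put $\beta_k=(-1)^k\binom{2\ell}{\ell+k}/\binom{2\ell}{\ell}$, and let

$$\psi(y)=\sum_{|k|\le\ell}\beta_k1\{y-kw\in g\},\qquad\chi(y)=\sum_{|k|\le\ell}\beta_k1\{y-kw\in g^\circ\}.$$

Both functions are bounded by one in absolute value. Define

$$H(d)=\{Q(d)-1/w\}\psi(A)+\sum_j\eta_j(d)(z_j-\pi_j)\chi(S_j).\tag{A.4}$$

*Part (a).* The sum of $H(d)$ over $d$ is zero by (A.3). The function $H(d)$ vanishes unless $A\in g^+$, and in that case $|H(d)|\le1+C(A+EA)/a\le C$. The last claim follows from (A.2).

*Part (b).* We have $\psi=1$ on $g$, $\chi=1$ on $g^\circ$, and $\chi(a-1)=\chi(a+w-1)=0$. Hence $1\{A\in g\}\chi(S_j)=1\{S_j\in g^\circ\}$, and

$$1\{A\in g\}\{1/w+H(d)\}=1\{A\in g\}Q(d)+\sum_j\eta_j(d)(z_j-\pi_j)1\{S_j\in g^\circ\}.$$

For $j\ne i$, the variable $z_j$ is independent of $(S_j,z_i)$, so the $j$th term has mean zero given $z_i=1$. The conditional mean of the remaining terms is

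$$\Pr(S_i+1\in g)Q(d)+\eta_i(d)(1-\pi_i)\Pr(S_i\in g^\circ)=\Pr(S_i+1\in g)Q_i(d)=f_i(d-1).$$

This equals $\Pr(A=d\mid z_i=1)$.

*Part (c).* Let $Y$ be an integer constant plus the sum of all but at most two of the $z_k$. Its variance $\sigma^2$ is at least $a/8$. Its characteristic function has modulus at most $\exp\{-2\sigma^2\sin^2(t/2)\}$.

The $\beta_k$ are symmetric in $k$, and the binomial theorem gives

$$0\le\sum_k\beta_k\cos(kwt)=\frac{4^\ell\sin^{2\ell}(wt/2)}{\binom{2\ell}\ell}\le(2\ell+1)\{w^2\sin^2(t/2)\}^\ell .$$

By Fourier inversion, for every integer $y$,

$$\Big|\sum_k\beta_k\Pr(Y=y+kw)\Big|\le(2\ell+1)\sup_{x\ge0}(w^2x)^\ell e^{-2\sigma^2x}=(2\ell+1)\Big(\frac{w^2\ell}{2e\sigma^2}\Big)^\ell\le3\ell e^{-\ell}.$$

Thus $|E\psi(Y)|$ and $|E\chi(Y)|$ are at most $3w\ell e^{-\ell}$.

Given $z_i$ and $z_j$, the terms of the sum in (A.4) with indices other than $i,j$ have mean zero. The preceding bound applies to the other terms of (A.4), of which there are at most three. By (A.3), their total is at most $C(h+w/a)\ell e^{-\ell}\le Ce^{-\ell}$.

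*Part (d).* We suppress $d$. The sum in (A.4) equals

$$\chi(A-1)\sum_j\eta_j(1-\pi_j)z_j-\chi(A)\sum_j\eta_j\pi_j(1-z_j).$$

By the last identity in (A.3), this is

$$\chi(A-1)\sum_j\eta_j(1-\pi_j)(z_j-\pi_j)+\chi(A)\sum_j\eta_j\pi_j(z_j-\pi_j).$$

Each of these two sums has independent centered terms bounded by $C/a$, and variance at most $C/a$. By Bernstein's inequality, each exceeds $C\sqrt{\ell/a}$ in absolute value with probability at most $2e^{-\ell}$. Together with $|wQ(d)-1|\le Ch$, this proves (d). ∎

### Proof of Theorem 1

We may assume that $W$ exceeds a large absolute constant, by increasing $W$ and $C_0$. Put $\ell=\lceil16\log W\rceil$, and let $c_0\le c_1$ be a small absolute constant. In this proof, $v$ and $j$ denote a generic user and item. Each construction for users is repeated for items.

*Step 1: A nonrandom partition.* Call an interval *dyadic* if it is obtained from an initial interval of Algorithm 1 by zero or more halvings. For a dyadic $g=\{a,\dots,a+w-1\}$, put $\nu_g=En_g$. Call $g$ *fine* if $w=1$, or if

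$$a\le2W\quad\text{and}\quad\ell^3w^2(1+\nu_g)\le c_0a.\tag{A.5}$$

The maximal fine intervals form a nonrandom partition $\mathcal P$ of the positive integers. Its members with $w\ge2$ lie in $[1,4W]$.

Fix such a member $g$. Call user $v$ *near* $g$ if $|EA_v-a|\le4\sqrt{\ell a}$, and *far* from $g$ otherwise. Near users have $EA_v\ge1$, so there are at most $W$ of them.

For a far user, the mean of $A_v-z_{vi}$ is at distance at least $3\sqrt{\ell a}$ from the interval $g-1$. Since $a\ge9\ell$, Chernoff's bounds give

$$\Pr(A_v\in g\mid z_{vi}=1)\le e^{-\ell}.\tag{A.6}$$

For a near user, let $H_v(d)$ be the function of row $v$ supplied by Lemma 3. Put $H_v(d)=0$ for far users, and for all users when $w=1$. For $d\in g\in\mathcal P$, define

$$\kappa(d)=\frac1w+\sum_vH_v(d).$$

Then $\sum_{d\in g}\kappa(d)=1$ and $|\kappa(d)|\le CW$.

*Step 2: Nonnegativity.* Let $w\ge2$, $h=w\sqrt{\ell/a}$ and $Y_v=wH_v(d)1\{w|H_v(d)|\le C_1h\}$. The $Y_v$ are independent. By Lemma 3 and (A.5),

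$$|Y_v|\le\frac{C_1\sqrt{c_0}}\ell,\qquad\sum_vEY_v^2\le6C_1^2\ell h^2\nu_g\le\frac{6C_1^2c_0}\ell,\qquad\sum_v|EY_v|\le5C_1wWe^{-\ell}\le\frac12 .$$

For small $c_0$, Bernstein's inequality gives $\Pr(\sum_vY_v<-1)\le e^{-\ell}$. Using Lemma 3(d) to remove the truncation, we obtain

$$\Pr\{\kappa(d)<0\}\le(4W+1)e^{-\ell}.\tag{A.7}$$

*Step 3: The representatives.* Let $\mathcal G$ be the event that $|\Omega|\le2W$ and that the following hold for both users and items:

- every $\kappa(d)$ is nonnegative;
- $\nu_g\le2n_g+8\ell$ for every dyadic $g$ with $a\le2W$.

Each $n_g$ is a sum of independent indicators. If $\nu_g>8\ell$, then $\Pr(n_g<\nu_g/2)\le e^{-\ell}$. There are at most $8W$ intervals to consider on each side. Also, $\Pr(|\Omega|>2W)\le e^{-W/3}$. With (A.7), this gives $\Pr(\mathcal G^c)\le CW^{-14}$. By the Cauchy–Schwarz inequality,

$$E(|\Omega|1_{\mathcal G^c})\le CW^{-6}.\tag{A.8}$$

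On $\mathcal G$, consider a nonempty final interval of Algorithm 1 with $w\ge2$. It has $a\le2W$, $\tau n_gw^2\le a$ and $1+\nu_g\le11\ell n_g$. Hence

$$\ell^3w^2(1+\nu_g)\le11\ell^4a/\tau\le c_0a$$

when $C_0$ is large. So every nonempty final interval is fine, and is contained in a member of $\mathcal P$.

On $\mathcal G$, draw one value from $\kappa$ on each $g\in\mathcal P$, and assign it as $\tilde A_u$ to all users with $A_u\in g$. Do the same for items, with all draws independent given $\Omega$. On $\mathcal G^c$, assign to each subject the left endpoint of its final interval.

In both cases the representatives are constant within groups. Since $\{1\}$ is an initial interval, $\tilde A_u=1$ if and only if $A_u=1$.

*Step 4: The joint law.* Fix $(u,i)$ with $\pi_{ui}>0$, and fix $d,e\le4W$. Write $E_{ui}$ and $\Pr_{ui}$ for conditioning on $z_{ui}=1$. Let $g\in\mathcal P$ contain $d$, and put $\Phi_u(d)=1\{A_u\in g\}\kappa(d)$. Define $\Psi_i(e)$ in the same way for items. On $\mathcal G$,

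$$\Pr(\tilde A_u=d,\tilde B_i=e\mid\Omega)=\Phi_u(d)\Psi_i(e).\tag{A.9}$$

We claim that

$$\big|E_{ui}\{\Phi_u(d)\Psi_i(e)\}-{\Pr}_{ui}(A_u=d,B_i=e)\big|\le CW^2\exp(-\ell).\tag{A.10}$$

If $u$ is far from $g$, or $i$ is far from the interval containing $e$, this follows from (A.6). Otherwise, write

$$\Phi_u(d)=\Phi^0+\sum_{v\ne u}1\{A_u\in g\}H_v(d),\qquad\Phi^0=1\{A_u\in g\}\{1/w+H_u(d)\}.$$

Decompose $\Psi_i(e)$ likewise into $\Psi^0$ and a sum over $j\ne i$.

Given $z_{ui}=1$, row $u$ and column $i$ are independent. Lemma 3(b), whose identity is trivial for singleton intervals, therefore gives

$$E_{ui}(\Phi^0\Psi^0)={\Pr}_{ui}(A_u=d)\,{\Pr}_{ui}(B_i=e)={\Pr}_{ui}(A_u=d,B_i=e).$$

The product $\Phi_u(d)\Psi_i(e)$ has at most $(W+1)^2$ other nonzero terms. Consider one that contains $H_v(d)$ with $v\ne u$. Its other factors are bounded by $C$, and they depend only on row $u$, column $i$ and at most one further column $j$.

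Conditioning on that row and those columns reveals only $z_{vi}$ and $z_{vj}$ in row $v$. By Lemma 3(c), the expectation of the term is at most $C\exp(-\ell)$ in absolute value. Every remaining term contains the corresponding function of a column $j\ne i$, and is treated symmetrically. This proves (A.10).

Finally, on $\mathcal G$ all counts and representatives are at most $4W$. On every outcome,

$$\sum_{d,e\le4W}|\Phi_u(d)\Psi_i(e)|\le CW^4 .$$

Multiply (A.10) by $\pi_{ui}$ and sum over $u,i,d,e$. By (A.8) and (A.9), the left side of (3) is at most

$$CW^5\exp(-\ell)+CW^4E(|\Omega|1_{\mathcal G^c})\le CW^{-2}\le1/W .\qquad∎$$

### Proof of Corollary 1

Given $\Omega$ and the extra randomization, the law of $r_{ui}$ depends only on $z_{ui}$. Hence (3) implies that, for all nonrandom functions $\phi_{ui}$ with values in $[0,1]$,

$$\Big|E\sum_\Omega\phi_{ui}(r_{ui},\tilde A_u,\tilde B_i)-E\sum_\Omega\phi_{ui}(r_{ui},A_u,B_i)\Big|\le\frac1W.\tag{A.11}$$

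Take $\mathbf s_{v_u}=\mathbf s(\tilde A_u)$ and $\mathbf t_{j_i}=\mathbf t(\tilde B_i)$. These are well defined because the representatives are constant within groups. The result follows from (A.11). ∎

### Proof of Theorem 2

Let $b=2^{21}$, $n=\lfloor(W/2b)^{1/3}\rfloor$, $K=\lceil16\log n\rceil$ and $m=K\lceil bn^2/K\rceil$. For large $W$, we have $K\le6\log W$ and $cW\le nm\le W$.

Choose $\xi_1,\dots,\xi_n\in\{-1,1\}^K$ so that any two differ in at least $K/4$ coordinates. Such vectors exist because a uniformly random pair fails with probability at most $e^{-K/8}\le n^{-2}$.

Divide the items into $K$ equal classes. For item $i$ in class $k$, put

$$r_{ui}=\xi_{uk},\qquad\pi_{ui}=\frac{(1+u/n)(1+k/K)}8\in\Big[\frac18,\frac12\Big].$$

*The count rule.* Expected user counts are at least $m/(8n)$ apart. Expected item counts of different classes are at least $n/(8K)$ apart. Let $\mathbf s(d)=\xi_u$ for the user whose expected count is nearest to $d$. Let $\mathbf t(e)$ be the $k$th unit vector for the class $k$ whose expected count is nearest to $e$.

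Given $z_{ui}=1$, the mean squares of $A_u-EA_u$ and $B_i-EB_i$ are at most $m$ and $n$, respectively. By Markov's inequality, the user or the class is misidentified with probability at most

$$256n^2/m+256K^2/n\le2^{-12}$$

for large $W$. Therefore $WR(\theta)\le4\cdot2^{-12}\cdot nm/2=nm/2048$.

*Arbitrary groups.* Let $Z_{uv}$ count the items that users $u$ and $v$ both rate, with opposite signs. It is a sum of independent indicators with mean at least $m/256$. By Chernoff's bound, all pairs satisfy $Z_{uv}\ge m/512$ with probability at least $1-n^2e^{-m/2048}\ge1/2$.

On this event, take any group of $k$ users. If an item receives $x$ positive and $y$ negative ratings from the group, then any common prediction has loss at least $4xy/k$. Summing over items, the loss of the group is at least

$$\frac4k\binom k2\frac m{512}=\frac{(k-1)m}{256}.$$

With at most $n/2$ groups, the total loss is thus at least $nm/512$. Its expected minimum is at least $nm/1024$, which exceeds $WR(\theta)$ by at least $cW$. ∎

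### Proof of Theorem 3

An empty $\Omega$ contributes no loss, so suppose $|\Omega|\ge1$.

For $r\in[-1,1]$, the function $x\mapsto\exp\{-(r-x)^2/8\}$ is concave on $[-1,1]$. Thus $\exp\{-(r_{ui}-\hat\theta_{ui})^2/8\}$ is at least the ratio of the total weights after and before $(u,i)$. Multiplying these inequalities gives, for every $f$,

$$\sum_\Omega(r_{ui}-\hat\theta_{ui})^2\le\sum_\Omega(r_{ui}-f_{ui})^2+8\log\{1/\omega(f)\}.\tag{A.12}$$

We count $\mathcal F(K,J)$ through sign patterns, as Srebro, Alon and Jaakkola (2005) did for low-rank matrices. A family of $L\ge D$ polynomials of degree at most $\delta$ in $D$ real variables has at most $(8e\delta L/D)^D$ sign patterns in $\{-,0,+\}^L$ (Warren, 1968; Goldberg and Jerrum, 1995). If $L<D$, there are trivially at most $3^D$.

Only subjects appearing in $\Omega$ matter, so there are at most $(2|\Omega|+1)^J$ choices for those with individual effects. For each choice, the rounded vector is determined by the signs of $\theta_{ui}-k/|\Omega|$ for $(u,i)\in\Omega$ and integers $|k|\le|\Omega|$. These are at most $3|\Omega|^2$ quadratics in at most $K(N+M+J)$ variables. Hence

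$$\log\{1/\omega(f)\}\le CK(N+M+J)\log(2|\Omega|),\qquad f\in\mathcal F(K,J).\tag{A.13}$$

Fix $\theta\in\mathcal S(K,J)$. Apply Corollary 1 with $\phi=(r-\theta)^2/4$, and let $f\in\mathcal F(K,J)$ be the rounded version of $[\tilde\theta]$. Rounding adds at most $4$ to the total loss. Since (A.12) holds for all $f$ on every outcome, it applies to this random choice. Therefore

$$W\{R(\hat\theta)-R(\theta)\}\le4/W+4+CK\,E\{(N+M+J)\log(2|\Omega|)\}.$$

For $x\ge1$, we have $\log(2x)\le C(1+x/W)^{1/5}\log W$. As $E|\Omega|\le W$, it follows that

$$E\{|\Omega|^\alpha\log^\beta(2|\Omega|)\,1\{\Omega\ne\emptyset\}\}\le CW^\alpha\log^\beta W,\qquad0\le\alpha\le\tfrac23,\quad0\le\beta\le\tfrac53.\tag{A.14}$$

By Lemma 1 and (A.14), the expectation in the regret bound is at most $C(W^{1/3}\log^3W+J\log W)$. ∎

### Proof of Theorem 4

We separate subjects by quadratically spaced expected counts, as in the lower bound of Orlitsky and Suresh (2015).

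Let $\delta(x)=k$ if $|x-32k^2|<16k$ for an integer $k\ge1$, and let $\delta(x)=0$ otherwise. These ranges are disjoint, and $\delta(x)=k\ge1$ implies $x>16k^2$.

Suppose a subject has $64k^2$ positions, each observed with probability $1/2$. Given that a specified position is observed, its count $X$ satisfies $E(X-32k^2)^2=16k^2$. So $\delta(X)\ne k$ with conditional probability at most $1/16$.

*The distributions.* For a small absolute constant $\epsilon>0$, put

$$U_0=\lfloor\epsilon W^{1/3}\rfloor,\quad K_0=\min(K,U_0),\quad U=U_0+\lfloor\epsilon J\rfloor,\quad k_0=\lceil\sqrt U\rceil .$$

Take a core block of $U$ users and $K_0$ items, with ratings $\xi_{ui}\in\{-1,1\}$. Add positions with rating zero as follows:

- Give each user $u\le U_0$ private items until the user has $64(U_0+u)^2$ positions.
- Give each core item $i$ private users until the item has $64(k_0+i)^2$ positions.

Each private subject has only one position. All the positions described have $\pi_{ui}=1/2$, and all others have $\pi_{ui}=0$. The number of positions is at most

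$$C(U_0^3+K_0U)\le C(\epsilon^3W+\epsilon KJ)\le W,$$

so Assumption 1 holds.

*The count rule.* Let $\xi_u$ be row $u$ of the core, padded with zeros to length $K$. Define

- $\mathbf s(d)=\xi_u$ if $\delta(d)=U_0+u$ for some $1\le u\le U_0$;
- $\mathbf t(e)$ as the $i$th unit vector if $\delta(e)=k_0+i$ for some $1\le i\le K_0$;
- $\mathbf p_u=\xi_u$ for $U_0<u\le U$.

Set all other values to zero. This rule belongs to $\mathcal S(K,J)$.

Since $\mathbf s(1)=\mathbf t(1)=\mathbf 0$, the rule predicts every added rating exactly. Users with $U_0<u\le U$ have $A_u\le U_0$, so $\mathbf s(A_u)=\mathbf 0$ for them. An observed core rating is therefore predicted incorrectly with probability at most $1/8$. The expected total loss is at most $4\cdot\frac18\cdot UK_0/2=UK_0/4$.

*Any predictor.* Draw the $\xi_{ui}$ independently and uniformly. A core rating is then independent of everything available to its predictor. So the expected total loss, averaged over $\xi$, is at least $UK_0/2$.

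For some $\xi$, the regret is thus at least $UK_0/(4W)$. For large $W$, we have $K_0\ge\epsilon K/2$ and $U\ge\epsilon(W^{1/3}+J)/2$, which gives the result. ∎

### Proof of Corollary 2

Consider a cell with $k\ge2$ ratings, and let $V\le k$ be their sum of squares about their mean. The total loss of $\bar\theta$ in this cell is $\{k/(k-1)\}^2V\le V+6$. A cell with one rating has loss at most one. So in each cell, $\bar\theta$ is within $6$ of the best constant.

The values $f(\tilde A_u,\tilde B_i)$ are constant on cells. By (A.11),

$$W\{R(\bar\theta)-R(\theta)\}\le6E(NM)+4/W .$$

By Lemma 1 and (A.14), the right side is at most $CW^{2/3}\log^4W$.

The users with $A_u=1$ form a single group, which meets at most $M$ cells. They are exactly the users with $\tilde A_u=1$. Apply (A.11) with $\phi_{ui}(r,d,e)=1\{d=1\}\{r-f(1,e)\}^2/4$. The restricted total regret is then at most $6EM+4/W\le CW^{1/3}\log^2W$. ∎

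## References

Bi, X., Qu, A., and Shen, X. (2018). Multilayer tensor factorization with applications to recommender systems. *Annals of Statistics*, 46, 3308–3333.

Bi, X., Qu, A., Wang, J., and Shen, X. (2017). A group-specific recommender system. *Journal of the American Statistical Association*, 112, 1344–1353.

Borgs, C., Chayes, J. T., Cohn, H., and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. *Annals of Statistics*, 49, 1904–1930.

Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chan, S. H., and Airoldi, E. M. (2014). A consistent histogram estimator for exchangeable graph models. *International Conference on Machine Learning*.

Chen, X., Niu, X., Xu, G., and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35, 1317–1321.

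Goldberg, P. W., and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Golubovic, H., Shen, M., Allen, G. I., and Zikry, T. M. (2026). Group-aware matrix estimation and latent subspace recovery. arXiv:2605.20559.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 237–264.

Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

Marlin, B. M., and Zemel, R. S. (2009). Collaborative prediction and ranking with non-random missing data. *ACM Conference on Recommender Systems*.

Olhede, S. C., and Wolfe, P. J. (2014). Network histograms and universality of blockmodel approximation. *Proceedings of the National Academy of Sciences*, 111, 14722–14727.

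Orlitsky, A., and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. *Advances in Neural Information Processing Systems*, 28.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium on Mathematical Statistics and Probability*.

Srebro, N., Alon, N., and Jaakkola, T. (2005). Generalization error bounds for collaborative prediction with low-rank matrices. *Advances in Neural Information Processing Systems*, 17.

Vernade, C., and Cappé, O. (2015). Learning from missing data using selection bias in movie recommendation. arXiv:1509.09130.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.
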